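# Do the Expected Euler Characteristic Curves of All Sample Sizes Determine a Distribution up to Isometry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleckenstein and Hellmer proved that, in the thermodynamic limit, the expected Euler characteristic curve of a bounded density on $\mathbb R^d$ determines its excess mass and nothing more. We ask whether the exact expectations, for all sample sizes and all radii, determine the density up to isometry. They do not. For $d\ge2$, the excess mass of any bounded density is shared by two non-congruent densities with the same exact curves. There are log-concave pairs arbitrarily close to the standard normal density, although that density itself is determined among bounded densities. There are also pairs of smooth convex bodies for which all joint moments of the curve agree up to order $\lfloor(3d-1)/4\rfloor$. For $d\ge5$, families of convex bodies with arbitrarily many parameters share their expected curves. Allowing disconnected supports, we construct for $d\ge2$ non-congruent densities whose Čech complexes have the same joint law at any $\lfloor3(d-1)/2\rfloor$ radii, for every sample size. The proofs combine a locality principle for smallest enclosing balls with systems of cosets that violate a Helly property.

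## 1 Introduction

A basic method of topological data analysis is to thicken a point cloud to a union of balls and to record its topology as the radius $r$ grows. The Čech complex $\mathcal C_r$ is a combinatorial model of this union, and its Euler characteristic curve (ECC) is one of the simplest summaries of it. We take $n$ i.i.d. points from a distribution $F$ on $\mathbb R^d$ with bounded density $f$, and write $\chi^F_n(r)$ for the Euler characteristic at radius $r$.

Let $\omega_d$ be the volume of the unit ball. If $n\omega_dr_n^d\to\Lambda\in(0,\infty)$, then $n^{-1}\mathbb E[\chi_n^F(r_n)]$ converges to a limit $\overline\chi_F(\Lambda)$ [2]. Fleckenstein and Hellmer [7] showed that $\overline\chi_F=\overline\chi_G$ holds if and only if the densities have the same excess mass transform, $\hat f=\hat g$. Equivalently, $g$ is a rearrangement of $f$.

The exact expectations contain more than their limit. The case $n=2$ alone gives the law of the distance between two sample points, which is sensitive to how the level sets of $f$ are arranged. One may therefore hope that keeping all $n$ and all $r$ improves the conclusion of [7] to the best possible one: that $F$ and $G$ are *congruent*, meaning that an isometry of $\mathbb R^d$ carries one to the other. We show that this fails, even if higher moments are kept as well.

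We say that $F$ and $G$ *agree to order $m$* if

$$\mathbb E\big[\chi^F_n(r_1)\cdots\chi^F_n(r_k)\big]=\mathbb E\big[\chi^G_n(r_1)\cdots\chi^G_n(r_k)\big]$$

for all $k\le m$, all $n\ge1$ and all $r_1,\dots,r_k\ge0$. A convex body is called *smooth* if its boundary is $C^\infty$ with positive curvature.

**Theorem 1.1.** *Let $d\ge2$.*

*i) For every bounded density $h$ on $\mathbb R^d$ there are non-congruent densities $f,g$ with $\hat f=\hat g=\hat h$ which agree to order one.*

*ii) If $h$ is the standard normal density, then $f$ and $g$ can be chosen smooth, positive, log-concave and arbitrarily close to $h$ in any given $C^k$ norm.*

*iii) There are two non-congruent smooth convex bodies in $\mathbb R^d$ whose uniform distributions agree to order $\lfloor(3d-1)/4\rfloor$.*

*iv) If $d\ge5$, then for every $N$ there is a continuous family of smooth convex bodies $K_\theta$, $\theta\in(\mathbb R/2\pi\mathbb Z)^N$, whose uniform distributions agree to order one, and in which each congruence class occurs for at most $36$ values of $\theta$.*

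If the support may be disconnected, we can match entire distributions.

**Theorem 1.2.** *In each of the following cases there are non-congruent smooth densities on $\mathbb R^d$, with compact disconnected supports, that have the stated property for every sample size.*

*i) For $d\ge2$ and $m=\lfloor3(d-1)/2\rfloor$: for all radii $r_1,\dots,r_m$, the tuple of labelled complexes $(\mathcal C_{r_1},\dots,\mathcal C_{r_m})$ has the same law under both densities.*

*ii) For $d\ge1$: the homotopy type of each $\mathcal C_r$, and each persistent Betti number $\beta_k^{s,t}$, has the same law under both densities. In particular, the densities agree to order one and have the same expected persistence diagrams.*

The joint law at *all* radii does determine $F$ up to congruence, by Gromov's reconstruction theorem [9, Chapter 3½]. Theorem 1.2 i) shows that the number of radii that must be observed jointly grows at least linearly with $d$.

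Two statements above cannot be strengthened. In Theorem 1.1 ii) one cannot take $g=h$, and on the line one cannot pass from order one to order two with compact supports.

**Theorem 1.3.** *Let $f,g$ be bounded densities on $\mathbb R^d$.*

*i) If $f$ is a non-increasing function of $|x|$ and $f,g$ agree to order one, then $g$ is a translate of $f$.*

*ii) If $d=1$, both supports are compact and $f,g$ agree to order two, then $f$ and $g$ are congruent.*

We now describe related work. Vishwanath et al. [15] showed that equal excess mass makes the limiting Betti numbers agree. Dłotko et al. [5] base a goodness-of-fit test on the exact expected ECC. They call two distributions *Euler equivalent* if the Euler characteristic has the same law at each radius. They ask how likely non-congruent distributions are to be equivalent, and report that a search through over a thousand univariate distributions found no such pair. Theorem 1.2 ii) gives pairs that are Euler equivalent at every finite sample size, in every dimension. We know of no earlier example that holds for all sample sizes and all radii. For expected persistence diagrams, see [4].

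The closest geometric result is due to Mallows and Clark [11], who found non-congruent convex polygons with the same chord length distribution, and hence the same interpoint distance distribution. Mémoli and Needham [12] adapted this example to curves. The distance distribution is the case $n=2$ of our problem. We have to match the law of the circumradius of $k$ points for every $k$ at once (Lemma 2.2).

Our method borrows several ideas. Using a finite group to make different objects look alike is in the spirit of Sunada [14], and the parity obstruction resembles that of Cai, Fürer and Immerman [3]. The Helly property for cosets was studied by Domokos [6]. Torus actions are a known source of isospectral deformations [8]. The example in Theorem 1.2 ii) reflects one factor of a convolution, as in the theory of homometric sets [13] and of string reconstruction [1]. Theorem 1.3 is an application of standard tools, namely strict rearrangement [10] and the triple correlation [16].

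## 2 Background

**Definition 2.1.** The *excess mass transform* of a density $f$ is $\hat f(t)=\int_{\{f\ge t\}}f(x)\,dx$.

Thus $\hat f$ encodes the law of $f(X)$ for $X\sim F$. Since $\operatorname{vol}\{f>t\}=\mathbb E[f(X)^{-1}\mathbb 1\{f(X)>t\}]$, we have $\hat f=\hat g$ exactly when $f$ and $g$ are equimeasurable.

For $x=(x_1,\dots,x_n)$ and $\emptyset\ne\sigma\subseteq\{1,\dots,n\}$, let $B(x_\sigma)$ be the smallest closed ball containing the points $x_\ell$, $\ell\in\sigma$. We call its radius $\rho(x_\sigma)$ the *circumradius*. We use the following standard facts.

- The ball depends continuously on the points. Moving each point by at most $\eta$ changes $\rho$ by at most $\eta$.
- A ball containing the points is the smallest one if and only if its centre lies in the convex hull of those points that are on its boundary. In particular, moving a point within the interior of $B(x_\sigma)$ does not change the ball.

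The Čech complex $\mathcal C_r$ has vertex set $\{1,\dots,n\}$ and contains $\sigma$ if and only if $\rho(x_\sigma)\le r$. Hence

$$\chi_n(r)=\sum_{\sigma\neq\emptyset}(-1)^{|\sigma|-1}\mathbb 1\{\rho(x_\sigma)\le r\}.\tag{1}$$

For $s\le t$, the persistent Betti number $\beta_k^{s,t}$ is the rank of $H_k(\mathcal C_s)\to H_k(\mathcal C_t)$, with coefficients in a field. We work with a fixed number of points. Averaging over $n$ gives the same results for Poisson samples.

**Lemma 2.2.** *Two bounded densities $f,g$ on $\mathbb R^d$ agree to order one if and only if, for every $k$, the circumradius $\rho_k$ of $k$ sample points has the same law under both. In that case $\hat f=\hat g$.*

*Proof.* By (1), $\mathbb E[\chi_n(r)]=\sum_{k=1}^n(-1)^{k-1}\binom nk\mathbb P(\rho_k\le r)$. This system is triangular, which proves the equivalence.

The last assertion is a finite-sample counterpart of [7, Theorem 4.1], and it has a short direct proof. For $k\ge2$,

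$$\frac{\mathbb P(\rho_k\le r)}{r^{d(k-1)}}=\int\mathbb 1\{\rho(0,y_2,\dots,y_k)\le1\}\int f(x)\prod_{j=2}^kf(x+ry_j)\,dx\,dy.$$

As $r\to0$, boundedness of $f$ and continuity of translation in $L^1$ give the limit $c_{d,k}\int f^k$, where $c_{d,k}>0$. So all moments of the bounded variable $f(X)$ are determined, and with them its law. ∎

## 3 A Locality Principle

We first explain the idea. Suppose that mass is rearranged inside a small region. A ball whose boundary misses the region contains either all of it or none of it, and so does not notice the change. By (1), an $m$-th moment of the ECC involves only $m$ balls at a time. We will modify a symmetric density in so many regions that $m$ spheres cannot meet them all. It then suffices that $F$ and $G$ look congruent on the regions that are met. The congruence is allowed to depend on which regions these are.

Fix finitely many pairwise disjoint compact convex sets, called *cells*. Group them into *sites* $W_i$, so that each site is a union of cells and each cell belongs to exactly one site.

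**Theorem 3.1.** *Let $F,G$ be supported in a closed convex set $Z$. Assume that every sphere with centre in $Z$, including those of radius zero, meets at most $\kappa$ sites. Suppose that for every set $I$ of at most $\kappa m$ indices there is an isometry $\gamma$, mapping each site onto itself, such that*

*a) $\gamma F$ and $G$ coincide outside $\bigcup_{i\notin I}W_i$;*

*b) $\gamma F$ and $G$ give the same mass to every cell.*

*Then $F$ and $G$ agree to order $m$.*

*Proof.* Fix $n$, an integer $k\le m$, simplices $\sigma_1,\dots,\sigma_k$ and radii $r_1,\dots,r_k$. By (1), it suffices to show that

$$\Phi(x)=\prod_{j=1}^k\mathbb 1\{\rho(x_{\sigma_j})\le r_j\}$$

has the same integral under $F^{\otimes n}$ and $G^{\otimes n}$.

Let $I(x)$ be the set of indices $i$ such that $W_i$ meets one of the spheres $\partial B(x_{\sigma_j})$. Put $\Phi_I(x)=\Phi(x)\mathbb 1\{I(x)=I\}$, which is a Borel function. For $x\in Z^n$ the centres of these spheres lie in $Z$, so $|I(x)|\le\kappa m$. It is therefore enough to treat $\Phi_I$ for one set $I$ with $|I|\le\kappa m$.

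Take the corresponding $\gamma$. It preserves circumradii and every site, so $\Phi_I(\gamma x_1,\dots,\gamma x_n)=\Phi_I(x)$. Thus $\Phi_I$ has the same integral under $F^{\otimes n}$ and $(\gamma F)^{\otimes n}$.

Let $Q$ be a cell of a site $W_i$ with $i\notin I$. We claim that, when the other variables are fixed, $x_\ell\mapsto\Phi_I(x)$ is constant on $Q$. Suppose that it equals $1$ at some $x_\ell\in Q$. Whenever $\ell\in\sigma_j$, the connected set $Q$ contains a point of $B(x_{\sigma_j})$ and misses its boundary, so $Q$ lies in the interior of this ball. Moving $x_\ell$ within $Q$ therefore changes none of the $k$ balls, and $\Phi_I$ remains equal to $1$. This proves the claim.

By a) and b), $G-\gamma F$ is a sum of signed measures of total mass zero, each carried by one such cell. By the claim, integrating $\Phi_I$ against $G-\gamma F$ in any one variable gives zero. We may thus replace the $n$ factors $\gamma F$ by $G$ one at a time without changing the integral. ∎

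*Remark.* The proof shows that any $m$ circumradii $\rho(x_{\sigma_1}),\dots,\rho(x_{\sigma_m})$ have the same joint law. So the numbers of simplices of each dimension also have the same joint moments up to order $m$.

To apply the theorem we need many conditions on an isometry which are contradictory, but become solvable when any one of them is dropped. In the plane we need four, since a circle can meet any three sites.

**Lemma 3.2.** *Decompose $\mathbb R^d$ orthogonally into $u$ lines and $v$ planes, and put $b=u+3v$. There are a finite group $\Gamma\le O(d)$ containing $-\mathrm{Id}$, elements $s_0=1,s_1,\dots,s_b$ of $\Gamma$, subgroups $H_0,\dots,H_b$, and a left coset $H_i'$ of each $H_i$, such that*

$$s_i\in H_j'\quad\text{for all }i\ne j,\qquad\qquad H_0'\cap\dots\cap H_b'=\emptyset.\tag{2}$$

*Proof.* We construct $\Gamma=\langle s_1,\dots,s_b\rangle$ with two properties. First, there is a homomorphism $\operatorname{sgn}\colon\Gamma\to\{\pm1\}$ sending each of $s_1,\dots,s_b$ to $-1$. Second, the subgroups $H_i=\langle s_j:j\ne i\rangle$, $1\le i\le b$, have trivial intersection. Both properties pass to direct products, so it suffices to treat one summand.

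On a line, take the single generator $-1$. On a plane, take the reflections $s,t$ in two lines meeting at $60^\circ$, together with $z=-\mathrm{Id}$. Then $\langle s,t\rangle\cong S_3$ does not contain $z$, and the group is $\langle s,t\rangle\times\langle z\rangle$. Let $\operatorname{sgn}$ be the determinant on the first factor and let $\operatorname{sgn}z=-1$. We have $\langle s,z\rangle\cap\langle t,z\rangle=\langle z\rangle$, and this meets $\langle s,t\rangle$ trivially.

Now put $H_0=\ker\operatorname{sgn}$ and $H_0'=\Gamma\setminus H_0$, and put $H_i'=H_i$ for $i\ge1$. Both parts of (2) follow. ∎

We use two decompositions for $d\ge2$.

- The *full group* uses as many planes as possible. It has $b=\lfloor3d/2\rfloor\ge d+1$.
- The *axial group* uses the first coordinate axis as one line, and as many planes as possible in its complement. It has $b=\lfloor(3d-1)/2\rfloor$. We number the generators so that $s_b$ reverses the axis and the others fix it pointwise.

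## 4 Non-Uniqueness of the Density

In this section we prove Theorem 1.1. The first three parts use one construction. Take $\Gamma$ from Lemma 3.2 and points $p_0,\dots,p_b$ such that

$$|p_i|\ne|p_j|\quad(i\ne j),\qquad\langle p_0,\gamma p_j\rangle\ne\langle p_0,p_j\rangle\quad(j\ge1,\ \gamma\in\Gamma\setminus\{1\}).\tag{3}$$

By (3), the points $\gamma p_i$ are all distinct. Choose $\delta>0$ so small that the closed balls $\overline B_\delta(\gamma p_i)$ are disjoint, and so that the non-zero numbers

$$\big||p_i|-|p_j|\big|,\qquad\big||p_0-\gamma p_j|-|p_0-p_j|\big|$$

arising from (3) all exceed $4\delta$. These balls are the cells, and the sites are $W_i=\bigcup_{\gamma\in\Gamma}\overline B_\delta(\gamma p_i)$.

Let $f_0$ be a bounded $\Gamma$-invariant density. For each $i$, let $u_i$ be a bounded function supported in $\overline B_\delta(p_i)$, not almost everywhere zero, with $\int u_i=0$ and $f_0+u_i\ge0$. Define the densities

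$$f=f_0+\sum_{i=0}^b\sum_{\gamma\in H_i}u_i\circ\gamma^{-1},\qquad g=f_0+\sum_{i=0}^b\sum_{\gamma\in H_i'}u_i\circ\gamma^{-1}.\tag{4}$$

**Lemma 4.1.** *a) Suppose that $f,g$ are supported in a closed convex set $Z$, that every sphere centred in $Z$ meets at most $\kappa$ sites, and that $\kappa m\le b$. Then $f,g$ agree to order $m$.*

*b) No isometry that fixes the origin and preserves $f_0$ carries $f$ to $g$.*

*Proof.* a) A set $I$ of at most $b$ indices omits some $i\in\{0,\dots,b\}$. By (2), $s_iH_j=H_j'$ for all $j\ne i$. Hence $f\circ s_i^{-1}$ and $g$ coincide outside $W_i$. Both give each cell the same mass as $f_0$ does, so Theorem 3.1 applies.

b) Such an isometry $A$ would map the support of $f-f_0$ onto that of $g-f_0$. Since $1\in H_i$, the point $Ap_i$ would lie within $2\delta$ of a point $c_ip_{i'}$ with $c_i\in H'_{i'}$. Comparing norms gives $i'=i$. For $j\ge1$, the distance $|p_0-c_0^{-1}c_jp_j|=|c_0p_0-c_jp_j|$ is then within $4\delta$ of $|Ap_0-Ap_j|=|p_0-p_j|$. By the choice of $\delta$, this forces $c_j=c_0$. So $c_0$ lies in every $H'_j$, contradicting (2). ∎

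*Proof of Theorem 1.1 i).* Use the full group. Points $q_1,\dots,q_{d+2}$ on a common sphere make the determinant with rows $(1,q_\ell,|q_\ell|^2)$ vanish. Substitute $q_\ell=\gamma_\ell p_{i_\ell}$, where the indices $i_\ell$ are distinct and $\gamma_\ell\in\Gamma$. The result is a non-zero polynomial in $p_0,\dots,p_b$. The conditions (3) also ask that non-zero polynomials do not vanish. We can therefore choose the $p_i$ so that (3) holds and none of these finitely many determinants vanishes. For small $\delta$, no sphere then meets $d+2$ sites. Since $d+1\le b$, Lemma 4.1 a) applies with $Z=\mathbb R^d$, $\kappa=d+1$ and $m=1$.

It remains to choose $f_0$ and the $u_i$. Let $h^\#$ be the non-increasing rearrangement of $h$ on $(0,\infty)$. It is positive on $(0,V)$, where $V=\operatorname{vol}\{h>0\}\in(0,\infty]$. Let $M$ be the number of cells, and choose $w>0$ with $Mw<V$ and $2w\le\omega_d\delta^d$. Choose $R$ so that all cells lie in the open ball of radius $R$ about the origin. Writing $\nu(x)=\omega_d|x|^d$, define

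$$\begin{aligned}\phi(x)&=h^\#(M\nu(x))&&\text{if }0<\nu(x)<w,\\ \phi'(x)&=h^\#(M(\nu(x)-w))&&\text{if }w<\nu(x)<2w,\\ \phi_\infty(x)&=h^\#(Mw+\nu(x)-\omega_dR^d)&&\text{if }|x|>R,\end{aligned}$$

and let these functions vanish elsewhere. The function $\phi$ is supported on a ball, and $\phi'$ is a rearrangement of it supported on an annulus. Put

$$f_0=\phi_\infty+\sum_{i,\gamma}\phi(\cdot-\gamma p_i),\qquad u_i=(\phi'-\phi)(\cdot-p_i).$$

Then $f_0$, $f$ and $g$ are all equimeasurable with $h$.

The supports of $f$ and $g$ each consist of the outer shell $\operatorname{supp}\phi_\infty$ and of one small ball or annulus around each point $\gamma p_i$. An isometry carrying $f$ to $g$ preserves the shell, so it fixes the origin. It also permutes the points $\gamma p_i$, so it preserves $f_0$. Lemma 4.1 b) excludes this. ∎

For the next two parts we use a *twist*. Let $q$ be a $\Gamma$-invariant positive definite quadratic form. Let $R_\alpha$ be the rotation by $\alpha$ in a plane containing $\nabla q(p_i)$, and let $\psi$ be a smooth function equal to $1$ near $0$ and to $0$ on $[\delta/2,\infty)$. Set

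$$T_i(x)=p_i+R_{\tau\psi(|x-p_i|)}(x-p_i).$$

This diffeomorphism rotates each sphere about $p_i$, so it preserves volume. It is the identity outside $\overline B_\delta(p_i)$, and it tends to the identity in $C^\infty$ as $\tau\to0$.

Suppose that $f_0$ is a function of $q$, and take $u_i=f_0\circ T_i-f_0$. Then (4) gives $f=f_0\circ T$ and $g=f_0\circ T'$, where $T,T'$ are compositions of twists $\gamma T_i\gamma^{-1}$ in disjoint cells. In particular $\hat f=\hat g=\hat f_0$. For small $\tau>0$, the functions $q\circ T$ and $q\circ T'$ have positive definite Hessians everywhere. Moreover, the gradients of $q\circ T_i$ and $q$ at $p_i$ are not parallel.

*Proof of Theorem 1.1 ii).* Take the group and cells from part i), with $\delta<\min_i|p_i|$. Let $q(x)=|x|^2$, let $f_0$ be the standard normal density, and define $u_i$ by twists. The statement about gradients shows that $u_i\ne0$. For small $\tau$, the densities $f,g$ are smooth, positive, log-concave and as close to $f_0$ as required. They agree to order one by Lemma 4.1 a). Both have a unique maximum, at the origin. An isometry carrying $f$ to $g$ would therefore fix the origin and preserve $f_0$, which Lemma 4.1 b) excludes. ∎

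To reach higher orders we make the support thin, so that a sphere meets only two sites. Write points as $(a,y)\in\mathbb R\times\mathbb R^{d-1}$ and put $Z=\{|y|\le2\varepsilon\}$. If a sphere of radius $r$ has centre $(a',y')\in Z$, then every point $(a,y)\in Z$ on it satisfies

$$r-4\varepsilon\le|a-a'|\le r.\tag{5}$$

The first coordinates of these points thus lie in two intervals of length $4\varepsilon$.

*Proof of Theorem 1.1 iii).* Use the axial group. Fix $0<a_0<\dots<a_b<1$, and choose $\varepsilon$ so that the numbers $0,\pm a_i,\pm1$ are more than $6\varepsilon$ apart. Let

$$q(a,y)=a^2+|y|^2/\varepsilon^2,\qquad E=\{q\le1\},\qquad p_i=\Big(a_i,\ \varepsilon\sqrt{1-a_i^2}\,v_i\Big)\in\partial E.$$

Here the $v_i$ are unit vectors with $\langle v_0,\gamma v_j\rangle\ne\langle v_0,v_j\rangle$ for all $j\ge1$ and all $\gamma\in\Gamma\setminus\{1\}$ fixing the axis pointwise. Generic unit vectors have this property, and for $d=2$ it is automatic. If $\gamma$ reverses the axis, then $\langle p_0,p_j-\gamma p_j\rangle\ge2a_0a_j-2\varepsilon^2>0$. The norms $|p_i|$ are distinct, so (3) holds.

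Take $\delta\le\varepsilon$ so small that the cells also lie in the open unit ball. Let $f_0$ be the uniform density on $E$ and define $u_i$ by twists. The twist tilts the boundary of $E$ at $p_i$, so $u_i\ne0$. For small $\tau$, the densities $f,g$ are uniform on the smooth convex bodies $K=\{q\circ T\le1\}$ and $L=\{q\circ T'\le1\}$.

The bodies and the cells lie in $Z$, and the first coordinates of points in different sites are more than $4\varepsilon$ apart. By (5) we may take $\kappa=2$. Lemma 4.1 a) gives agreement to order $\lfloor b/2\rfloor=\lfloor(3d-1)/4\rfloor$.

In both $K$ and $L$, the tips $(\pm1,0)$ are the only pair of points at distance $2$. An isometry from $K$ to $L$ would therefore fix the origin and preserve the axis, and hence preserve $E$. Lemma 4.1 b) excludes this. ∎

*Example.* For $d=2$, the body $K$ is a thin ellipse perturbed at three pairs of boundary points. One pair is symmetric about the long axis, one is symmetric about the short axis, and one is antipodal. The body $L$ is obtained by reflecting the antipodal pair onto the other diagonal. Any two of the three pairs can be matched by a symmetry of the ellipse, and no circle centred in the body meets all three.

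*Proof of Theorem 1.1 iv).* Write $y=(z,w,y'')\in\mathbb C\times\mathbb C\times\mathbb R^{d-5}$. The torus $\mathbb T^2$ acts by rotating $z$ and $w$. Consider the monomials

$$\mu_j=zw^j\quad(1\le j\le N),\qquad\mu_{N+1}=z^3,\qquad\mu_{N+2}=w^3.$$

Any two of their exponent vectors are linearly independent. Hence the torus can shift the phases of any two of them by arbitrary amounts.

Fix distinct $a_1,\dots,a_{N+2}\in(0,1)$, and choose $\varepsilon$ so that the numbers $0,a_j,1$ are more than $6\varepsilon$ apart. Let $q$ and $E$ be as above. Each site is now a single cell,

$$W_j=\{|a-a_j|\le\varepsilon,\ |y|\le2\varepsilon\},$$

which lies in the open unit ball. Let $\psi_j$ be a smooth function of $a$ and $|y|$, supported in $W_j$ and equal to $1$ on $\{a=a_j,\ |y|\le3\varepsilon/2\}$. With $\theta_{N+1}=\theta_{N+2}=0$, define

$$P_j^\theta=\operatorname{Re}(e^{i\theta_j}\mu_j),\qquad K_\theta=\Big\{q+\tau\sum_j\psi_jP^\theta_j\le1\Big\}.$$

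For small $\tau>0$, all $K_\theta$ are smooth convex bodies contained in $\{|y|\le3\varepsilon/2\}$. They coincide with $E$ outside the sites. The sets $K_\theta\cap W_j$ for different $\theta$ are rotations of each other, so their volume does not depend on $\theta$. Given $\theta$, $\theta'$ and any two sites, an element of the torus carries $K_\theta$ to a body that coincides with $K_{\theta'}$ on these sites. By (5), Theorem 3.1 applies with $\kappa=2$ and $m=1$.

Suppose that an isometry carries $K_\theta$ to $K_{\theta'}$. As in part iii), it fixes the origin and preserves the axis. It cannot reverse the axis, because only the half $a\le0$ of each body coincides with a half of $E$. So it has the form $(a,y)\mapsto(a,Ay)$ with $A\in O(d-1)$.

The boundary of the slice $a=a_j$ of $K_\theta$ surrounds $y=0$ and satisfies $|y|^2/\varepsilon^2+\tau P_j^\theta(y)=1-a_j^2$. Hence $P_j^{\theta'}(Ay)=P_j^\theta(y)$ on this boundary, and by homogeneity for all $y$.

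In particular, $A$ preserves $\operatorname{Re}z^3$. It therefore preserves the space $\{z=0\}$ of directions along which this polynomial is constant, and also its orthogonal complement, the $z$-plane. On that plane it acts as one of the six symmetries of $\operatorname{Re}z^3$. The same holds for $w$. There are thus at most $36$ possible actions on $(z,w)$, and each of them determines $\theta'$ from $\theta$. ∎

## 5 Equality in Distribution

To prove Theorem 1.2, we concentrate the mass in small clusters along a line. At a given radius, the complex then depends on the internal geometry of very few clusters.

Fix a finite set of integers $t$, called *positions*. The *cluster* at position $t$ is $U_t=\overline B_\eta(te_1)$, where $0<\eta<1/4$.

**Lemma 5.1.** *The following holds if $\eta$ is small enough. Let $\sigma$ be a finite subset of the union of the clusters, and let $t\le t'$ be the least and the greatest position of a cluster that it meets. Then*

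$$\Big|\rho(\sigma)-\frac{t'-t}2\Big|\le\eta,\qquad\rho(\sigma)=\rho\big(\sigma\cap(U_t\cup U_{t'})\big).$$

*Proof.* For the first assertion, move every point to the centre of its cluster.

For the second, let $c$ and $\rho'$ be the centre and radius of the smallest ball containing $\sigma\cap(U_t\cup U_{t'})$. Pick $x\in\sigma\cap U_t$ and $x'\in\sigma\cap U_{t'}$. Let $t''=(1-\lambda)t+\lambda t'$ be a position strictly between $t$ and $t'$, and put $x''=(1-\lambda)x+\lambda x'$. We have $\lambda(1-\lambda)(t'-t)^2\ge1$ and $|x-x'|\ge(t'-t)/2$, so

$$|x''-c|^2\le\rho'^2-\lambda(1-\lambda)|x-x'|^2\le\rho'^2-\tfrac14.$$

Thus the ball contains all points within $1/(8\rho')$ of $x''$. The cluster $U_{t''}$ lies within $2\eta$ of $x''$, and $\rho'$ is bounded in terms of the set of positions. So the ball contains $U_{t''}$ if $\eta$ is small. ∎

For integers $\ell\ge0$, define the disjoint closed *windows* $J_\ell=\{r\ge0:|r-\ell/2|\le\eta\}$. Lemma 5.1 has the following consequence.

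$(\ast)$ If $r\notin J_{t'-t}$, then $\sigma$ is a simplex of $\mathcal C_r$ exactly when $t'-t<2r$. If $r\in J_{t'-t}$, then membership depends only on the congruence class of $\sigma\cap(U_t\cup U_{t'})$.

*Proof of Theorem 1.2 i).* Use the axial group, so that $m=b-1$. The positions are $\pm4^i$ for $0\le i\le b$. Take $p_i=(4^i,\eta v_i/2)$, with unit vectors $v_i$ as in the proof of Theorem 1.1 iii). Condition (3) follows as it did there. Take $\delta\le\eta/2$, so that $W_i\subseteq U_{4^i}\cup U_{-4^i}$.

Let $\phi,\phi'$ be smooth radial densities with supports $\overline B_\delta(0)$ and $\overline B_{\delta/2}(0)$. With $M$ the number of cells, define $f,g$ by (4), using

$$f_0=\frac1M\sum_{i,\gamma}\phi(\cdot-\gamma p_i),\qquad u_i=\frac1M(\phi'-\phi)(\cdot-p_i).$$

An isometry carrying $f$ to $g$ permutes the centres $\gamma p_i$ of the components of the support. It therefore preserves $f_0$ and fixes the centroid of these points, which is the origin because $-\mathrm{Id}\in\Gamma$. By Lemma 4.1 b), $f$ and $g$ are not congruent.

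Every non-zero distance between positions has the form $4^j\pm4^i$ for exactly one pair $i\le j$, since expansions in base $4$ with digits $-1,0,1,2$ are unique. Given $r_1,\dots,r_m$, form a multigraph on $\{0,\dots,b\}$ as follows. Each radius lying in a window $J_{4^j\pm4^i}$ of positive index contributes an edge $ij$, which may be a loop. There are at most $b-1$ edges. We transform an $F$-sample into a $G$-sample without changing any of the $m$ complexes.

*Case 1: the vertices $0,\dots,b-1$ do not all lie in one component.* Each component $D$ omits some index $i(D)\le b-1$. Apply $s_{i(D)}$ to all sample points in the sites of $D$. By (2), this carries the restriction of $F$ to each site to that of $G$, so the result is a $G$-sample. These isometries fix the axis pointwise, so every point stays in its cluster. Each cluster is moved rigidly, and clusters whose sites are joined by an edge are moved by the same isometry. By $(\ast)$, the complexes are unchanged.

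*Case 2: the vertices $0,\dots,b-1$ lie in one component.* Connecting them uses all $b-1$ radii. Hence no radius lies in $J_0$, and no edge is incident to $b$. Apply $s_b$ to the whole sample, which leaves the complexes unchanged. The measure $s_bF$ coincides with $G$ outside $W_b$ and gives every cell the same mass as $G$. Replace each sample point in a cell of $W_b$ by an independent point from $G$ conditioned on that cell. The result is a $G$-sample. By $(\ast)$, the complexes depend on the replaced points only through their clusters, so they are again unchanged. ∎

*Remark.* Lemma 5.1 also holds with half the diameter in place of $\rho$. The same densities therefore work for Vietoris–Rips complexes, and in particular for random geometric graphs.

*Proof of Theorem 1.2 ii).* Use the positions $0,1,3$. Let $\phi$ be a smooth density supported in $\overline B_\eta(0)$, with mean zero, whose first coordinate has non-zero third moment. Put

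$$f(x)=\frac13\sum_{t\in\{0,1,3\}}\phi(x-te_1),\qquad g(x)=\frac13\sum_{t\in\{0,1,3\}}\phi(te_1-x).$$

The three distances between positions are distinct, so an isometry carrying $f$ to $g$ matches each cluster with the one at the same position. It then fixes the barycentres $te_1$, and so preserves the first coordinate. But within each cluster the third central moment of this coordinate has opposite signs under $f$ and $g$. Hence $f$ and $g$ are not congruent.

Write the points of an $F$-sample as $L_\ell e_1+Y_\ell$. The labels $L_\ell$ are uniform on $\{0,1,3\}$, the offsets $Y_\ell$ have density $\phi$, and all are independent. For each window $J_0,\dots,J_3$ we construct a coupled $G$-sample which has the same homotopy types and the same persistent homology over that window.

For $J_0$, replace every $Y_\ell$ by $-Y_\ell$. This reflects each cluster in its centre, and by $(\ast)$ the complexes are unchanged.

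For $J_{t'-t}$ with $t<t'$, again negate all offsets. In addition, exchange the labels $t$ and $t'$ if both occur in the sample. This operation is a bijection on label vectors, so the result is a $G$-sample. If one of the two labels does not occur, the complexes in the window depend only on the labels and are unchanged.

Otherwise, the points in $U_t\cup U_{t'}$ undergo the isometry $x\mapsto(t+t')e_1-x$. The subcomplex $\mathcal D_r$ that they span is therefore unchanged. Let $\Delta$ be the full simplex on the remaining points. By $(\ast)$, the following descriptions hold for both samples throughout the window.

- For $(t,t')=(0,1)$, the complex is the disjoint union of $\mathcal D_r$ and $\Delta$.
- For $(t,t')=(0,3)$, it is the join of $\mathcal D_r$ and $\Delta$.
- For $(t,t')=(1,3)$, it is the union of $\mathcal D_r$ and the full simplex on the points of $U_0\cup U_1$. These meet in the non-empty simplex on the points of $U_1$, so $\mathcal D_r\hookrightarrow\mathcal C_r$ is a homotopy equivalence.

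The descriptions are compatible with the inclusions as $r$ grows, so the coupling has the required properties.

Outside the four windows, the complex depends only on the labels. Each of its components is a simplex, or two simplices glued along a non-empty face, and is thus contractible. This completes the proof for homotopy types, and also for $\beta_0^{s,t}=\beta_0(\mathcal C_t)$.

Now let $k\ge1$. If $s$ and $t$ lie in the same window, the couplings apply. Otherwise $[s,t]$ contains a radius outside the four windows, and $\beta_k^{s,t}=0$ for both samples. Finally, the numbers $\mathbb E[\beta_k^{s,t}]$ are the masses that the expected persistence diagram gives to quadrants, and these determine it. ∎

## 6 Two Cases of Uniqueness

We use the strict form of Riesz's rearrangement inequality [10, Theorem 3.9]. It implies that a density $g$ with symmetric decreasing rearrangement $g^*$ satisfies

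$$\iint g(x)g(y)e^{-|x-y|^2}\,dx\,dy\le\iint g^*(x)g^*(y)e^{-|x-y|^2}\,dx\,dy,$$

with equality only if $g$ is a translate of $g^*$.

*Proof of Theorem 1.3 i).* By Lemma 2.2 we have $\hat f=\hat g$, so $g^*=f$. The same lemma with $k=2$ shows that the distance between two sample points has the same law under $f$ and $g$. Hence equality holds above. ∎

*Proof of Theorem 1.3 ii).* Let $S,S'$ be the two consecutive gaps between three sample points, and put

$$N(r)=\chi_3(r)-1=\mathbb 1\{S>2r\}+\mathbb 1\{S'>2r\}.$$

Then

$$\mathbb E[N(r)N(s)]-\mathbb E[N(\max(r,s))]=\mathbb P(S>2r,S'>2s)+\mathbb P(S'>2r,S>2s).$$

So the first two moments determine the law of the unordered pair $\{S,S'\}$. By exchangeability of the sample, this determines the law of $\pm(x_1-x_3,x_2-x_3)$, where the sign is uniform and independent. The characteristic function of this vector is $\operatorname{Re}b_F$, where

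$$b_F(\xi,\zeta)=\varphi_F(\xi)\varphi_F(\zeta)\varphi_F(-\xi-\zeta)$$

and $\varphi_F$ is the characteristic function of $F$. Thus $\operatorname{Re}b_F=\operatorname{Re}b_G$. Setting $\zeta=0$ gives $|\varphi_F|=|\varphi_G|$, and hence $|b_F|=|b_G|$. It follows that

$$(b_G-b_F)(b_G-\overline{b_F})=0.$$

The supports are compact, so both factors are real analytic and one of them vanishes identically. After reflecting $F$ if necessary, we have $b_F=b_G$. Near zero, write $\varphi_G=e^{i\vartheta}\varphi_F$ with $\vartheta$ continuous and odd. Then $\vartheta(\xi)+\vartheta(\zeta)=\vartheta(\xi+\zeta)$ near zero, so $\vartheta$ is linear there. By analyticity, $G$ is a translate of $F$. ∎

## 7 Outlook

Our results leave two questions open.

The first concerns upper bounds. On the line, Theorems 1.2 ii) and 1.3 ii) show that moments of order two are necessary and sufficient to identify compactly supported bounded densities up to congruence. For $d\ge2$ we have only lower bounds, which are linear in $d$. We do not know whether a number of moments, or of jointly observed radii, that depends only on $d$ is always sufficient.

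The second concerns regularity. Our examples with connected support require $d\ge2$, match only finitely many moments, and are not real analytic. It remains open whether the exact expected curves determine a real analytic density, or a log-concave density on the line, up to congruence. We also do not know whether two non-congruent convex bodies can be Euler equivalent at every sample size.
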